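# How Much Can Mixing Sensors Help in Differentially Private Filtering?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private filter for $m$ event streams can treat each sensor separately, or it can mix the sensor signals before adding noise. The best mechanism of the first kind is known in closed form, but the available lower bound allows mixing to divide its mean squared error by as much as $m$. We ask how this gain depends on the dynamics attached to each sensor. If every column of the desired filter has order at most $r$, with $2\le r\le m$, we show that the largest gain is of order $r\ln^2(2m/r)$. The gain is bounded for first-order columns, so it first becomes unbounded at order two. The extremal systems are built from banks of resonators. We bound their sensitivity using Carleson's theorem on the convergence of Fourier series, and show that the resulting error bound implies that theorem. We also prove that the largest gain is asymptotic to $n/(2\ln n)$ for filters with $n$ taps, and of order $n$ for filters with $n$ states in total.

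## I. Introduction

Monitoring systems for buildings or roads process signals from many sensors, and one person can trigger several of them at unrelated times. Le Ny [1] formulated differential privacy [2] for this situation, extending earlier work on single streams [3]–[5]; see also [6]. His zero-forcing equalization (ZFE) mechanisms apply a pre-filter, add Gaussian noise, and then reconstruct the desired output. He found the best *diagonal* pre-filter and proved a lower bound valid for all pre-filters. With $m$ sensors, the two mean squared errors (MSE) can differ by a factor $m$, even for a filter that only sums its inputs. General pre-filters are much harder to design than diagonal ones, so it is useful to know how much they can gain.

The value of combining signals before adding noise has been demonstrated for private Kalman filtering, under a different adjacency relation and with a statistical model of the data [7]. In finite dimensions, optimal Gaussian mechanisms have dual characterizations [8], [9], but these involve all the ways in which a user can affect the data. Precise error estimates under repeated participation are available for running sums [10], [11]. For a memoryless filter, the little Grothendieck inequality [12] shows that mixing gains at most $\pi/2$. To our knowledge, the size of the gain for filters with memory has not been determined.

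Section II defines the gain and states the main theorem. Section III contains two sensitivity estimates, which Section IV uses to construct filters with a large gain. Section V proves the matching upper bound and shows that Carleson's theorem cannot be avoided in analyzing our basic example. Section VI gives bounds independent of the number of sensors under further assumptions on the filter.

**Notation:** Filters are causal, stable and rational, with real coefficients. The *order* of a filter is its McMillan degree. We write $[n]=\{1,\dots,n\}$, $j=\sqrt{-1}$, $|\cdot|$ for the Euclidean norm, $\mathbf e_a$ for the standard basis vectors, and $\delta_t$ for the unit impulse at time $t$. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

Let $d\mu=d\omega/\pi$ on $[0,\pi]$. The Fourier transform identifies $\ell_2(\mathbb Z;\mathbb R^p)$ with the real Hilbert space $L^2(\mu;\mathbb C^p)$, whose inner product is $\langle x,y\rangle=\int\operatorname{Re}(x^*y)\,d\mu$. We abbreviate $f(e^{j\omega})$ to $f(\omega)$. The norm $\|f\|_1=\int|f|\,d\mu$ is always taken in the frequency domain, and $\|H\|_2$ is the $\mathcal H_2$ norm.

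## II. Problem Statement

### A. Zero-Forcing Mechanisms

We wish to publish $Fu$, where $F=[F_1,\dots,F_m]\ne0$ has $m$ inputs and $p$ outputs. Following [1], two inputs are adjacent if their difference is
$$\sum_{i=1}^m\alpha_i\delta_{t_i}\mathbf e_i,\qquad |\alpha_i|\le1,$$
for some times $t_i$. Other amplitude bounds $k_i$ can be absorbed in the columns of $F$. The sensitivity of a filter $G$ with columns $G_i$ is
$$\Delta(G)=\sup_{|\alpha_i|\le1,\;t_i}\Big\|\sum_i\alpha_iz^{-t_i}G_i\Big\|_2 .$$
By time invariance, we may let the $t_i$ range over $\mathbb N$ or over $\mathbb Z$.

Given a factorization $F=HG$, the mechanism publishes $H(Gu+w)$, where $w$ is white Gaussian noise with covariance $\kappa^2\Delta(G)^2I$. It is $(\epsilon,\delta)$-differentially private for a constant $\kappa=\kappa_{\delta,\epsilon}$ [1, Theorem 1]. Its MSE is $\kappa^2\Delta(G)^2\|H\|_2^2$. Define
$$J(F)=\inf_{F=HG}\Delta(G)\|H\|_2 .$$

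This infimum is unchanged if $G$ must be square with a stable inverse. Indeed, given $F=HG$ and $\eta>0$, take a minimum phase spectral factor $\tilde G$ with $\tilde G^*\tilde G=G^*G+\eta I$. Then $\Delta(\tilde G)^2\le\Delta(G)^2+\eta m$. Moreover $G\tilde G^{-1}$ is a contraction at every frequency, so $\|F\tilde G^{-1}\|_2\le\|H\|_2$.

By [1, Theorem 7] and rational approximation, the infimum over diagonal $G$ is
$$D(F)=\sum_{i=1}^m\|F_i\|_1 .$$

### B. The Mixing Gain

**Definition 1.** The *mixing gain* of $F$ is $\gamma(F)=D(F)^2/J(F)^2$. We denote by $\Gamma(m,r)$ its supremum over filters with $m$ inputs, any number of outputs, and columns of order at most $r$.

Thus $\gamma(F)$ is the factor by which general pre-filters can reduce the MSE of the best diagonal one. It does not depend on $\epsilon$ or $\delta$. Different columns may have different poles, so $F$ itself can have order $mr$.

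The lower bound in [1, Theorem 8] is $J(F)\ge\int\|F(\omega)\|_*\,d\mu$, where $\|\cdot\|_*$ is the nuclear norm. Since $\|F(\omega)\|_*\ge m^{-1/2}\sum_i|F_i(\omega)|$, it gives $1\le\gamma(F)\le m$. Our main result is the following.

**Theorem 1.** *For all $2\le r\le m$,*
$$c\,r\ln^2(2m/r)\le\Gamma(m,r)\le C\,r\ln^2(2m/r).$$
*The lower bound holds already for filters with one output.*

It follows that $\Gamma(m,r)$ is of order $m$ when $r\ge m$. Theorem 3 below shows that $\Gamma(m,1)\le C$, so $\Gamma$ is determined up to constants for all $m$ and $r$.

## III. Sensitivity Calculations

### A. A Bank of Resonators

For $v=(v_0,\dots,v_{T-1})\in\mathbb C^T$, let
$$\mathcal Cv(\theta)=\max_{0\le s<T}\Big|\sum_{t=s}^{T-1}v_te^{jt\theta}\Big| .$$
We use the Carleson–Hunt inequality [13], [14] in the form
$$\frac1{2\pi}\int_0^{2\pi}\mathcal Cv(\theta)^2\,d\theta\le C|v|^2, \tag{1}$$
with $C$ independent of $T$. Its sampled version is a case of Montgomery's maximal large sieve [15]:
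$$\sum_{l=0}^{T-1}\mathcal Cv(2\pi l/T)^2\le CT|v|^2. \tag{2}$$
To deduce (2), put $v'_t=tv_t$ and $I_l=[2\pi l/T,2\pi(l+1)/T]$. For $\theta\in I_l$ we have $\mathcal Cv(2\pi l/T)\le\mathcal Cv(\theta)+\int_{I_l}\mathcal Cv'$. Hence
$$\mathcal Cv(2\pi l/T)^2\le\frac T\pi\int_{I_l}(\mathcal Cv)^2+\frac{4\pi}T\int_{I_l}(\mathcal Cv')^2 .$$
Now sum over $l$, and use (1) and $|v'|\le T|v|$.

For integers $0\le l<T$, define
$$\rho_{T,l}=e^{(-1+2\pi jl)/T},\qquad \psi_{T,l}(t)=T^{-1/2}\rho_{T,l}^{\,t}\,1_{\{t\ge0\}}.$$

**Lemma 1.** *For finitely supported complex sequences $x_0,\dots,x_{T-1}$,*
$$\Big\|\sum_l\psi_{T,l}*x_l\Big\|_2^2\le C\sum_l\sum_{a\in\mathbb Z}X_{l,a}^2,\qquad\text{where } X_{l,a}=\sum_{aT\le s<(a+1)T}|x_l(s)| .$$

*Proof.* Let $y$ be a complex sequence of unit $\ell_2$ norm. For $b\in\mathbb Z$, define $y^b\in\mathbb C^T$ by $y^b_t=e^{-t/T}y_{bT+t}$, and put $M_{l,b}=\mathcal Cy^b(2\pi l/T)$. By (2), $\sum_{l,b}M_{l,b}^2\le CT$.

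If $aT\le s<(a+1)T$, splitting the sum into blocks of length $T$ gives
$$\Big|\sum_{t\ge s}y_t\rho_{T,l}^{\,t-s}\Big|\le\sum_{b\ge a}e^{1+a-b}M_{l,b}.$$
Therefore
$$\Big|\sum_ty_t\sum_l(\psi_{T,l}*x_l)(t)\Big|\le T^{-1/2}\sum_{d\ge0}e^{1-d}\sum_{l,a}X_{l,a}M_{l,a+d}\le C\Big(\sum_{l,a}X_{l,a}^2\Big)^{1/2}$$
by the Cauchy–Schwarz inequality. Take the supremum over $y$. ∎

**Example 1.** Let $F^{(T)}$ be the $1\times2T$ filter whose columns have impulse responses
$$e^{-t/T}\cos(2\pi lt/T),\qquad e^{-t/T}\sin(2\pi lt/T),\qquad 0\le l<T.$$
Every column has order at most two. The response to the difference of two adjacent inputs has the form $\sqrt T\operatorname{Re}\sum_l\psi_{T,l}*x_l$, with $\sum_s|x_l(s)|\le2$. Lemma 1 gives
$$J(F^{(T)})\le\Delta(F^{(T)})\le CT. \tag{3}$$
On the other hand, the $\|\cdot\|_1$ norms of the two columns with index $l$ sum to at least
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{|1-\rho_{T,l}e^{-j\omega}|}\ge\frac1\pi\int_0^\pi\frac{d\omega}{1/T+\omega}=\frac{\ln(1+\pi T)}\pi .$$
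Hence $\gamma(F^{(T)})\ge c\ln^2(2T)$. For this filter, simply adding white noise to the output beats the best diagonal mechanism by an unbounded factor.

**Remark 1.** The sensitivity formula in [1, Theorem 5] maximizes the cross term of each pair of inputs separately. This gives a valid upper bound, but equality can fail for $m\ge3$. For three constant unit columns at mutual angles $2\pi/3$, the formula gives $6$, while $\Delta^2=4$. We do not use that formula.

### B. Cancellation Across Time Scales

To obtain the factor $r$ in Theorem 1, we will combine resonators with very different time constants. Events that a fast resonator can distinguish look simultaneous to a slow one, so the event times define nested partitions of the sensors. The next lemma provides signs that cancel for all such partitions at once.

**Lemma 2.** *For every $n$ there are signs $\sigma_{hk}\in\{-1,1\}$, $h,k\in[n]$, with the following property. Let $\mathcal P_0,\dots,\mathcal P_n$ be partitions of $[n]$, each refining the next, and let $|\alpha_h|\le1$. Then*
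$$\sum_{k=1}^n\sum_{B\in\mathcal P_k}\Bigg(\sum_{A\in\mathcal P_{k-1},\,A\subset B}\Big|\sum_{h\in A}\alpha_h\sigma_{hk}\Big|\Bigg)^2\le Cn^2. \tag{4}$$

*Proof.* *Choice of the signs.* Take independent uniform signs. For an interval $I\subset[n]$ and a unit vector $v\in\mathbb R^I$, let
$$Z_h(v)=\max_{k_0\in I}\Big|\sum_{k\in I,\,k\ge k_0}v_k\sigma_{hk}\Big| .$$
The maximal form of Hoeffding's inequality gives $\mathbb P(Z_h>x)\le2e^{-x^2/2}$, so $\mathbb Ee^{Z_h^2/4}\le3$.

Put $\lambda_s=s\ln(en/s)$. For $s\in[n]$ we have $\lambda_s\ge\max\{s,\ln(en)\}$ and $\binom ns\le e^{\lambda_s}$. Fix $I$, a set $S\subset[n]$ of size $s$, and a $1/2$-net of the unit sphere of $\mathbb R^I$ with at most $5^{|I|}$ points. The probability that $\sum_{h\in S}Z_h(v)^2>8|I|+24\lambda_s$ at some point of the net is at most
$$5^{|I|}3^se^{-2|I|-6\lambda_s}\le e^{-4\lambda_s}.$$
The sum of these probabilities over all $S$ and $I$ is at most $n^3(en)^{-3}<1$.

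The function $(\sum_{h\in S}Z_h(v)^2)^{1/2}$ is a seminorm in $v$, so its maximum on the sphere is at most twice its maximum on the net. We can therefore fix signs such that
$$\sum_{h\in S}Z_h(v)^2\le C\big(|I|+\lambda_{|S|}\big) \tag{5}$$
for all nonempty $S$, all $I$ and all unit vectors $v$.

*A sum over single clusters.* We next show that
$$R:=\sum_{k=1}^n\sum_{A\in\mathcal P_{k-1}}\Big(\sum_{h\in A}\alpha_h\sigma_{hk}\Big)^2\le Cn^2. \tag{6}$$
The pairs $(k,A)$ in this sum form a forest, in which the parent of $(k,A)$, for $k<n$, is the pair $(k+1,B)$ with $B\supset A$. Say that a node has class $d$ if $2^d\le|A|<2^{d+1}$. A node has at most one child of its own class. The nodes of each class therefore split into maximal chains $(k,A_k)_{k\in I}$, with $I$ an interval.

Let $S$ be the largest set in such a chain. For $h\in S$, the set $\{k\in I:h\in A_k\}$ is a final segment of $I$. Duality and (5) bound the contribution of the chain to $R$ by
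$$\sup_{|v|=1}\Big(\sum_{h\in S}Z_h(v)\Big)^2\le C|S|\big(|I|+\lambda_{|S|}\big).$$

Since $|S|\le2|A_k|$ along a chain, the sum of $|S||I|$ over all chains is at most $2\sum_{(k,A)}|A|=2n^2$. Distinct chains of the same class have disjoint sets $S$. Otherwise one top node would be an ancestor of the other, and all nodes between them would have that class. Hence
$$\sum_{\text{chains}}|S|\lambda_{|S|}\le n\sum_{d\ge0:\,2^d\le n}2^{d+1}\ln(en/2^d)\le Cn^2,$$
which proves (6).

*Conclusion.* For $B\in\mathcal P_k$, let $A_B$ be a largest member of $\mathcal P_{k-1}$ contained in $B$. The other members contribute at most $|B|-|A_B|$ to the inner sum in (4), and
$$(|B|-|A_B|)^2\le|B|^2-|B||A_B|\le|B|^2-\sum_{A\in\mathcal P_{k-1},\,A\subset B}|A|^2.$$
Summed over $B$ and $k$, the right-hand side telescopes to at most $n^2$. The left-hand side of (4) is thus at most $2R+2n^2$. ∎

## IV. Filters With a Large Mixing Gain

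Fix $n,N\ge1$ and the signs of Lemma 2. Let $\Lambda>4N$ be an integer and put $T_k=\Lambda^k$ for $0\le k\le n$. In this section, the subscripts $k,l$ on $\rho$ and $\psi$ abbreviate $T_k,l$. Let $f_{k,l}$ be the second-order filter with impulse response $\operatorname{Im}\rho_{k,l}^{\,t}$. Define a single-output filter $F$ with the $nN$ columns
$$F_{hl}=\sum_{k=1}^n\sigma_{hk}f_{k,l},\qquad h\in[n],\quad N<l\le2N. \tag{7}$$

**Theorem 2.** *The columns of (7) have order at most $2n$. For $\Lambda$ large enough in terms of $n$ and $N$, we have $\gamma(F)\ge cn\ln^2(2N)$.*

*Proof.* The statement on the order is immediate. All limits below are taken as $\Lambda\to\infty$ with $n,N$ fixed.

*Factorization.* Let $b_k=1-N/T_k$ and $\beta_{k,l}=(T_k/N)(\rho_{k,l}-b_k)$. Since $|\rho_{k,l}-1|\le14N/T_k$, we have $|\beta_{k,l}|\le15$. Take a pre-filter $G$ with $n$ outputs, whose entry in row $k$ and column $(h,l)$ has impulse response
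$$\sigma_{hk}\sqrt N\operatorname{Im}\big(\beta_{k,l}\psi_{k,l}(t)\big).$$
Take the post-filter $H=[H_1,\dots,H_n]$ with
$$H_k(z)=\sqrt{N/T_k}\;\frac{z^{-1}}{1-b_kz^{-1}}.$$
We have the identity
$$\frac{(\rho-b)z^{-1}}{(1-bz^{-1})(1-\rho z^{-1})}=\frac1{1-\rho z^{-1}}-\frac1{1-bz^{-1}}.$$
Taking imaginary parts of its coefficients shows that $HG=F$. Also $\|H_k\|_2^2=1/(1+b_k)$, so $\|H\|_2^2\le n$.

*Sensitivity.* Fix amplitudes $\alpha_{hl}$ and times $t_{hl}$. When evaluating row $k$, round each time down to a multiple $t^{(k)}_{hl}$ of $T_{k-1}$. For $0\le s<T_{k-1}$, using $\|\psi_{k,l}\|_2^2\le2$, we have
$$\|\psi_{k,l}-z^{-s}\psi_{k,l}\|_2^2\le\frac s{T_k}+2|1-\rho_{k,l}^{\,s}|^2\le\frac1\Lambda+2\Big(\frac{14N}\Lambda\Big)^2 .$$
Rounding therefore changes the response of $G$ by $o(1)$ in $\ell_2$, uniformly in the amplitudes and times.

After rounding, row $k$ of the response is $\sqrt N\operatorname{Im}\sum_l\psi_{k,l}*x_{k,l}$, where
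$$x_{k,l}=\beta_{k,l}\sum_h\alpha_{hl}\sigma_{hk}\,\delta_{t^{(k)}_{hl}} .$$
Apply Lemma 1 to each row. For fixed $l$, let $\mathcal P_k$ partition the indices $h$ according to the value of $\lfloor t_{hl}/T_k\rfloor$. These partitions are nested. The terms with index $l$ in Lemma 1, summed over $k$, are at most $15^2$ times the left-hand side of (4). There are $N$ values of $l$, so the rounded response has squared norm at most $CN\cdot Nn^2$. Thus $\Delta(G)\le CnN+o(1)$, and for large $\Lambda$,
$$J(F)\le Cn^{3/2}N. \tag{8}$$

*Diagonal error.* We have
$$f_{k,l}(z)=\frac{(\operatorname{Im}\rho_{k,l})\,z^{-1}}{(1-\rho_{k,l}z^{-1})(1-\bar\rho_{k,l}z^{-1})}.$$
Put $\omega=x/T_k$ with $2\pi l\le x\le4\pi l$. Uniformly on this band,
$$\frac{|f_{k,l}(\omega)|}{T_k}\longrightarrow\frac{2\pi l}{|1+j(x-2\pi l)|\,|1+j(x+2\pi l)|}\ge\frac1{4(1+x-2\pi l)}.$$
The other terms of (7) are $o(T_k)$ on the band. Indeed, for $k'<k$ we have $|f_{k',l}|\le\sum_{t\ge0}e^{-t/T_{k'}}\le2T_{k'}$. For $k'>k$, the formula for the transfer function gives $|f_{k',l}|=O(T_k^2/T_{k'})$.

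For large $\Lambda$ the $n$ bands are disjoint subsets of $[0,\pi]$. Integrating over them,
$$\|F_{hl}\|_1\ge\frac n{4\pi}\ln(1+2\pi N)-o(1).$$
Hence $D(F)\ge cn^2N\ln(2N)$. Comparison with (8) finishes the proof. ∎

For the lower bound in Theorem 1, take $n=\lfloor r/2\rfloor\ge r/3$ and $N=\lfloor m/n\rfloor\ge m/r$, and add $m-nN$ zero columns.

## V. Near-Optimality of Diagonal Pre-filters

### A. A Lower Bound for All Pre-filters

Call a random real signal $Y\in\ell_2(\mathbb Z;\mathbb R^p)$ a *probe* if $\mathbb E[Y(\omega)Y(\omega)^*]\preceq I$ for almost every $\omega$. A probe need not be causal. Part (a) below is a stationary form of the weak duality used in [8], [9]. Part (b) uses the Gaussian averaging behind the little Grothendieck inequality [12].

**Lemma 3.** *(a) Every probe satisfies*
$$J(F)\ge\sum_{i=1}^m\mathbb E\sup_{t\in\mathbb Z}|\langle Y,z^{-t}F_i\rangle| .$$
*(b) Suppose that finitely many test functions $y_s\in L^2(\mu;\mathbb C^p)$ satisfy*
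$$\sum_sy_sy_s^*\preceq bI\ \text{ a.e.},\qquad \|F_i\|_1^2\le a\sum_s\langle y_s,F_i\rangle^2\ \text{ for all } i.$$
*Then $\gamma(F)\le\pi ab/2$.*

*Proof.* Let $F=HG$. Choosing the best sign and time for each column gives
$$\sum_i\sup_t|\langle Y,z^{-t}F_i\rangle|=\sup_{\alpha_i,t_i}\Big\langle H^*Y,\sum_i\alpha_iz^{-t_i}G_i\Big\rangle\le\|H^*Y\|_2\,\Delta(G).$$
For a probe, $\mathbb E\|H^*Y\|_2^2\le\|H\|_2^2$. This proves (a).

For (b), take $Y=b^{-1/2}\sum_s\xi_sy_s$ with independent standard Gaussians $\xi_s$. This is a probe, and $\mathbb E|\langle Y,F_i\rangle|\ge\sqrt{2/(\pi ab)}\,\|F_i\|_1$. ∎

### B. Columns of Bounded Order

A column $f$ of order at most $r$ can be written as $P(z^{-1})/q(z^{-1})$, with polynomials of degree at most $r$ and $q$ scalar. For $g\in\mathbb C^p$, the function $|q|^2\operatorname{Re}(g^*f)$ is a trigonometric polynomial of degree at most $r$. Therefore
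$$\operatorname{Re}(g^*f)\text{ vanishes identically or has at most }2r\text{ zeros in }[0,\pi]. \tag{9}$$

Call an interval *bad* for $f$ if $f$ takes two nonzero values on it whose angle in $\mathbb C^p=\mathbb R^{2p}$ exceeds $\pi/3$. Otherwise call it *good*. The next lemma is a Crofton-type argument.

**Lemma 4.** *Let $f$ have order at most $r$. A family of disjoint bad intervals has at most $6r$ members. On a good interval $I$, we have $\int_I|f|\,d\mu\le2\big|\int_If\,d\mu\big|$.*

*Proof.* Let $g$ be standard Gaussian in $\mathbb R^{2p}$. Two vectors at angle $\theta$ have inner products of opposite signs with $g$ with probability $\theta/\pi$. So $\operatorname{Re}(g^*f)$ changes sign inside any given bad interval with probability at least $1/3$. The first claim follows from (9) by taking expectations. For the second, project $f$ on the direction of one of its nonzero values on $I$. ∎

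We now prove the upper bound in Theorem 1. The dyadic decomposition is the one used in the Rademacher–Menshov inequality and in tree mechanisms for counting [3], [4]; see [10] for its use with several sign changes. Here the tree is placed on the frequency axis and adapted to $F$. A second family of test functions handles frequencies at which one sensor dominates, which reduces the required depth from about $\ln m$ to about $\ln(2m/r)$.

*Proof of the upper bound.* Discard zero columns, and put
$$\nu_i=|F_i|/\|F_i\|_1,\qquad \nu=\sum_i\nu_i,\qquad E_i=\{\omega:\nu_i(\omega)>\nu(\omega)/r\}.$$
Then $\int\nu\,d\mu\le m$, and each frequency belongs to at most $r$ of the sets $E_i$.

Let $L=\lceil\log_2(12m/r)\rceil$. For $0\le\ell\le L$, divide $[0,\pi]$ into $r2^\ell$ intervals of equal $\nu\,d\mu$-mass. These intervals form $r$ binary trees, whose leaves have mass at most $1/12$.

Fix $i$, and let $B_i$ be the union of the leaves that are bad for $F_i$. By Lemma 4,
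$$\int_{B_i\setminus E_i}\nu_i\,d\mu\le\frac1r\cdot\frac{6r}{12}=\frac12 .$$
The complement of $B_i$ is the disjoint union of the family $\mathcal I_i$ of maximal good intervals in the trees. Each of these is a root or a child of a bad interval, so $|\mathcal I_i|\le r+12rL$. Using Lemma 4 again,
$$\tfrac12\|F_i\|_1\le\int_{E_i}|F_i|\,d\mu+2\sum_{I\in\mathcal I_i}\Big|\int_IF_i\,d\mu\Big| .$$
The Cauchy–Schwarz inequality now gives
$$\|F_i\|_1^2\le4r(48L+5)\Bigg[\frac1r\Big(\int_{E_i}|F_i|\,d\mu\Big)^2+\sum_{I\in\mathcal I_i}\Big|\int_IF_i\,d\mu\Big|^2\Bigg]. \tag{10}$$

Take as test functions:

- $r^{-1/2}1_{E_i}F_i/|F_i|$, for each $i$;
- $1_I\mathbf e_a$ and $j1_I\mathbf e_a$, for each tree interval $I$ and each $a\in[p]$.

At every frequency, the outer products of the first family sum to at most the identity, and those of the second sum to $2(L+1)$ times the identity. The bracket in (10) is at most $\sum_s\langle y_s,F_i\rangle^2$. Lemma 3(b) yields
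$$\gamma(F)\le2\pi r(48L+5)(2L+3)\le Cr\ln^2(2m/r).\qquad∎$$

### C. Discussion

Example 1 rests on a deep theorem, and one may ask whether a better choice of mechanism would allow an elementary proof of $J(F^{(T)})\le CT$. Any such proof would also prove Carleson's theorem.

**Proposition 1.** *For every $v\in\mathbb C^T$,*
$$\frac1{2\pi}\int_0^{2\pi}\mathcal Cv(\theta)\,d\theta\le\frac{2e\,J(F^{(T)})}T\,|v| .$$

*Proof.* Assume $|v|=1$ and draw $\theta$ uniformly from $[0,2\pi]$. Put $y_t=v_te^{t/T}e^{jt\theta}$ for $0\le t<T$, and $y_t=0$ otherwise. The Fourier transform of $y$ has mean square at most $e^2$ at every frequency. Hence the real sequences $\operatorname{Re}y/e$ and $\operatorname{Im}y/e$ are probes. For $0\le s<T$,
$$\Big|\sum_{t\ge s}v_te^{jt(\theta+2\pi l/T)}\Big|\le\Big|\sum_{t\ge s}y_t\rho_{T,l}^{\,t-s}\Big| .$$
The right-hand side is at most the sum of the moduli of four inner products. These pair $\operatorname{Re}y$ and $\operatorname{Im}y$ with the two columns of index $l$, delayed by $s$. Maximize over $s$, take expectations and sum over $l$. Lemma 3(a), applied to both probes, gives $T\,\mathbb E\,\mathcal Cv(\theta)\le2eJ(F^{(T)})$. ∎

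A bound on $J(F^{(T)})/T$ that is uniform in $T$ thus makes the maximal partial sum operator bounded from $L^2$ to $L^1$. By density of trigonometric polynomials, the Fourier series of every $L^2$ function then converges almost everywhere.

## VI. Bounds Independent of the Number of Sensors

### A. Well-Damped Poles

The resonances in Example 1 become sharper as $m$ grows. The next theorem shows that, at fixed order, the gain cannot grow in any other way. The parameter $Q$ plays the role of a quality factor, and $Q=0$ corresponds to real poles.

**Theorem 3.** *Suppose that each column of $F$ has order at most $r$, with $r\ge1$, and that each pole $a$ satisfies $|\operatorname{Im}a|\le Q(1-|a|)$. Then*
$$\gamma(F)\le Cr^2\ln^2\big(2r(1+Q)\big).$$
*In particular, $\Gamma(m,1)\le C$.*

*Proof.* Let $g$ be standard Gaussian in $\mathbb C^p=\mathbb R^{2p}$. The constant function $g/\sqrt2$ on $[0,\pi]$ is a probe. Fix a column $f$, and put
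$$h=g^*f,\qquad A=\frac1{2\pi}\int_{-\pi}^\pi|h|\,d\omega,\qquad \beta=\sup_{t\in\mathbb Z}|\langle g,z^{-t}f\rangle| .$$

*A pointwise bound.* Let $a_1,\dots,a_r$ be the poles of $f$, padded with zeros. As a function of $\zeta=z^{-1}$, $h$ belongs to the model space $H^2\ominus BH^2$ of the Blaschke product
$$B(\zeta)=\zeta\prod_{k=1}^r\frac{\zeta-\bar a_k}{1-a_k\zeta}.$$
On the unit circle, the reproducing kernel of this space has modulus $|B(\zeta)-B(\zeta')|/|\zeta-\zeta'|$ [16].

The hypothesis gives $|\sin\theta|\le(1+Q)|e^{j\theta}-a_k|$. With $M=r(1+Q)$, it follows that
$$|B'(e^{-j\theta})|=1+\sum_k\frac{1-|a_k|^2}{|e^{j\theta}-a_k|^2}\le\frac{3M}{|\sin\theta|}.$$
For $0<\omega<\pi$, the kernel at $\zeta=e^{-j\omega}$ is therefore bounded by $CM/\sin\omega$. To see this, use the derivative bound when $\zeta'$ is within arc distance $\frac12\sin\omega$ of $\zeta$, and use $|B|=1$ otherwise. The reproducing formula gives
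$$|h(\omega)|\le CMA/\sin\omega. \tag{11}$$

*Integrals over intervals.* Let $0<\omega_0\le\pi/2$ and $0<\eta\le1/2$. Let $\chi$ be the convolution of $1_{[-\omega_0,\omega_0]}$ with the uniform density on $[-\eta\omega_0,\eta\omega_0]$. Its Fourier coefficients $\chi_t$ are real and satisfy
$$|\chi_t|\le\min\{\omega_0,\;1/|t|,\;1/(\eta\omega_0t^2)\}.$$
Hence $\sum_t|\chi_t|\le C\ln(1/\eta)$, and $|\int\chi\operatorname{Re}h\,d\mu|\le C\beta\ln(1/\eta)$.

On $[0,\pi]$, $\chi$ differs from $1_{[0,\omega_0]}$ by at most one, and only where $|\omega-\omega_0|\le\eta\omega_0$. There $\sin\omega\ge c\omega_0$. By (11),
$$\Big|\int_{[0,\omega_0]}\operatorname{Re}h\,d\mu\Big|\le C\big(\beta\ln(1/\eta)+\eta MA\big).$$
Using $\chi(\pi-\omega)$ gives the same bound on $[\pi-\omega_0,\pi]$. Every interval indicator is a signed sum of at most four indicators of these two types.

*Conclusion.* By (9), $\operatorname{Re}h$ has constant sign on each of at most $2r+1$ intervals covering $[0,\pi]$. Hence
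$$\int|\operatorname{Re}h|\,d\mu\le Cr\big(\beta\ln(1/\eta)+\eta MA\big).$$
The left-hand side has expectation $\sqrt{2/\pi}\,\|f\|_1$, and $\mathbb EA\le\sqrt2\|f\|_1$. Choosing $\eta=c/(rM)$ with $c$ small gives $\mathbb E\beta\ge c\|f\|_1/(r\ln(2M))$. Apply Lemma 3(a). Finally, a real filter of order one has a real pole. ∎

Example 1 satisfies the hypothesis with $Q=2T$. Together with Theorem 1, this shows that for each fixed $r\ge2$ the largest gain is of order $\ln^2(2+\min\{m,Q\})$. We do not claim that the dependence on $r$ in Theorem 3 is optimal.

### B. Finite Impulse Responses

For FIR filters we can identify the leading constant. Let $\Gamma_{\rm FIR}(n)$ be the supremum of $\gamma(F)$ over filters whose impulse response is supported in $\{0,\dots,n-1\}$, with any numbers of inputs and outputs. Put $\tau_s=\mathbb E\max_{0\le t<s}|\xi_t|$, where the $\xi_t$ are independent standard Gaussians.

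**Theorem 4.** *For all $n,s\ge1$, we have $\Gamma_{\rm FIR}(n)\le(n+s-1)/\tau_s^2$. Moreover,*
$$\Gamma_{\rm FIR}(n)=(1+o(1))\frac n{2\ln n}\qquad\text{as }n\to\infty.$$

The case $n=s=1$ recovers the constant $\pi/2$ for memoryless filters.

*Proof.* *Upper bound.* Let $W=n+s-1$. Let $Y$ have independent $\mathcal N(0,I/W)$ samples at times $0,\dots,W-1$, and vanish elsewhere. This is a probe. For a column $f$, the variables $Z_t=\sqrt W\langle Y,z^{-t}f\rangle$, $0\le t<s$, are jointly Gaussian with covariance $\int|f|^2\cos((t-t')\omega)\,d\mu$.

Let $\phi_t$ be the Fourier coefficients of the even function $|f|$, so that $\phi_0=\|f\|_1$. The $Z_t$ have the same joint law as $Z'_t=\sum_{u\in\mathbb Z}\phi_{t-u}\xi_u$. Let $t_*$ maximize $|\xi_t|$ over $0\le t<s$. The signs of the $\xi_u$ are independent of one another and of the moduli, so
$$\mathbb E\max_{0\le t<s}|Z'_t|\ge\mathbb E\big[\operatorname{sign}(\xi_{t_*})Z'_{t_*}\big]=\tau_s\|f\|_1 .$$
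Lemma 3(a) gives $\gamma(F)\le W/\tau_s^2$. For the asymptotic upper bound, take $s=\lceil n/\ln n\rceil$ and use $\tau_s^2\sim2\ln s$.

*Lower bound.* Let the columns of $F$ be all $m=2^{np}$ impulse responses with $n$ taps in $\{-1,1\}^p$, and let $f$ be a uniformly random column. At each frequency, $\mathbb E|f|^2=np$ and $\mathbb E|f|^4\le n^2p(p+2)$. Hölder's inequality gives $(\mathbb E|f|)^2\ge(\mathbb E|f|^2)^3/\mathbb E|f|^4$, so
$$D(F)^2\ge m^2np^2/(p+2).$$

Let $y$ be a real signal of unit norm, and put $v_t=\sum_{u=t}^{t+n-1}|y_u|^2$. Then $v_t\le1$ and $\sum_tv_t=n$. The even moments of a Rademacher sum are at most those of a Gaussian with the same variance. Thus, for every integer $q\ge1$,
$$\mathbb E\sup_t|\langle y,z^{-t}f\rangle|\le\Big((2q-1)!!\sum_tv_t^q\Big)^{1/(2q)}\le\big(n\,(2q-1)!!\big)^{1/(2q)}.$$
By duality, $\Delta(F)$ is $m$ times the supremum of the left-hand side over $y$. With $q=\lceil\ln n\rceil$, Stirling's formula gives $\Delta(F)^2\le(2+o(1))m^2\ln n$, uniformly in $p$.

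The factorization $G=F$, $H=I$ gives $J(F)^2\le p\,\Delta(F)^2$. Therefore
$$\gamma(F)\ge\frac p{p+2}\cdot\frac n{(2+o(1))\ln n},$$
and we let $p\to\infty$. ∎

### C. A Shared State

A single-output FIR filter with $n$ taps has fewer than $n$ states. For general filters with $n$ states, the logarithmic saving of Theorem 4 disappears.

**Theorem 5.** *If the whole filter $F$ has order at most $n$, with $n\ge1$, then $\gamma(F)\le5\pi n$. For every $n\ge2$, some single-output filter of order at most $n$ has $\gamma(F)\ge cn$.*

*Proof.* Write $F_i=d_i+g_i$, with $d_i$ constant and $g_i$ strictly causal. The $g_i$ span a real vector space of dimension at most $n$, which we equip with $\|\cdot\|_1$. John's theorem [17] provides functionals $\ell_s$ of norm one and weights $\lambda_s\ge0$, with $\sum_s\lambda_s\le n$, such that $\|g\|_1^2\le\sum_s\lambda_s\ell_s(g)^2$ on this space. By the Hahn–Banach theorem, $\ell_s=\langle y_s,\cdot\rangle$ with $|y_s|\le1$ almost everywhere.

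Apply Lemma 3(b) to the functions $\sqrt{\lambda_s/n}\,y_s$ together with the constants $\mathbf e_1,\dots,\mathbf e_p$, for which $b=2$. Put $\beta_i^2=\sum_s(\lambda_s/n)\langle y_s,F_i\rangle^2$. The squared inner products of all the test functions with $F_i$ sum to $\beta_i^2+|d_i|^2$. The triangle inequality gives $\|g_i\|_1\le\sqrt n(\beta_i+|d_i|)$, so
$$\|F_i\|_1^2\le\big(\sqrt n\,\beta_i+(\sqrt n+1)|d_i|\big)^2\le5n(\beta_i^2+|d_i|^2).$$
This proves the upper bound.

For the lower bound, use Theorem 2 with $N=1$ and $\lfloor n/2\rfloor$ time scales. All columns are then combinations of the same $\lfloor n/2\rfloor$ second-order filters. ∎

## VII. Conclusion

We have determined, up to absolute constants, how much general pre-filters can improve on the diagonal ZFE mechanism of [1], in terms of the number of sensors and the order of each column. At fixed order the improvement is at most a squared logarithm of the number of sensors, and it can grow only in the presence of sharp resonances. These are worst-case comparisons among linear time-invariant Gaussian mechanisms, and we have not optimized the constants outside the asymptotic statement of Theorem 4. Our high-order examples use widely separated time constants. It would be useful to find the largest gain when the time constants are bounded as well.
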